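# SCHWARZ ITERATIONS THAT ADMIT A COMPARISON THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive semidefinite systems with nonsingular proper principal submatrices, better local solvers never increase the convergence factor $\gamma$ of suitably damped additive Schwarz, but they can increase that of multiplicative Schwarz. Among the methods whose iteration matrix is a fixed real polynomial in the local operators, those which have this comparison property for all such systems, and converge for at least one, are characterized. Their spectra are always real and nonnegative. The symmetric ones are polynomial accelerations of weighted additive Schwarz, and those which call each local solver at most once have at most two stages. The property is shown to limit the rate of convergence. With at most $m$ solves per subdomain, $1-\gamma$ is, on every problem, at most $4\lfloor (m+1)^2/4\rfloor$ times its value for the best additive method with nonnegative weights summing to one. This constant is sharp.

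**Key words.** additive Schwarz, multiplicative Schwarz, hybrid methods, semidefinite systems, comparison theorems, inexact local solvers, noncommutative polynomials

**AMS subject classifications.** 65F10, 65N55, 15A42, 47A63

## 1. Introduction

Schwarz methods solve a linear system by combining corrections computed on $p$ subdomains. The additive, multiplicative, and hybrid methods are instances of one scheme, in which the iteration matrix is a polynomial in the noncommuting local operators; see, e.g., [11], [12].

Nabben and Szyld [8] studied symmetric positive semidefinite matrices with nonsingular proper principal submatrices. They proved that the convergence factor $\gamma$ of additive Schwarz with damping $\theta<1/p$ does not increase when the local solvers are improved or the overlap is enlarged. They also pointed out, citing [10], that these comparisons fail for multiplicative Schwarz. (For nonsingular $M$-matrices, multiplicative comparisons in weighted max norms are given in [2].) Thus the method with a comparison theorem is heavily damped, and the undamped method has none. This suggests two questions, which we have not found in the literature. Which polynomial Schwarz methods have a comparison theorem? Can one of them keep the speed of multiplicative Schwarz?

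In this paper we answer both questions for the comparison of local solvers, required on the whole class of problems in [8]. We call the methods in question monotone. We show that they are exactly the increasing nonnegative polynomial functions of certain stable polynomials (sections 4 and 5). Monotonicity of the convergence factor therefore forces the whole spectrum to be real, and every eigenvalue to be monotone, both in the local solvers and, for exact solvers, in the overlap. We list the monotone methods which are symmetric and those with one solve per subdomain, and we construct a monotone sequential sweep for every $p$ (section 6).

The answer to the second question is negative (section 7). We bound the speed of any monotone method, problem by problem, by that of additive Schwarz. For example, one multiplicative sweep solves a block diagonal system exactly. On the same system, a monotone method needs at least $\sqrt{p/2}-1$ solves on every subdomain in each step to achieve $\gamma\le 1/2$.

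The closest earlier results come from the theory of noncommutative polynomials. Volčič classified the symmetric locally quasiconvex polynomials [14] and the symmetric irreducible stable ones [13]. We use the latter result, and we borrow from [14] the strategy of reducing to irreducible level sets. Functions which are monotone in the semidefinite order are characterized in [9], and spectral positivity of single words is studied in [4]. Here the polynomial need not be symmetric, and only its spectral radius is assumed to be monotone. The main step is to deduce stability from this assumption.

Our results concern polynomials whose coefficients do not depend on the problem. If noninteracting subdomains are merged beforehand, then $p$ is the number of colors. We do not classify the larger family of methods which are monotone only in the overlap, with exact solvers.

## 2. Polynomial Schwarz methods and notation

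Fix $p\ge2$. A *problem* consists of a consistent system $Av=b$, where $A\succeq O$ is real symmetric with positive definite proper principal submatrices, and of nonempty proper subsets $S_1,\dots,S_p$ covering the indices. Let $R_i$ be the restriction to $S_i$ and $A_i=R_iAR_i^T$. The *local solvers* are symmetric matrices $\tilde A_i\succeq A_i$. We put

$$T_i=R_i^T\tilde A_i^{-1}R_iA,\qquad X_i=A^{1/2}R_i^T\tilde A_i^{-1}R_iA^{1/2}\big|_{\mathcal R(A)} . \tag{2.1}$$

If $\tilde A_i=A_i$, then $X_i$ is the orthogonal projection onto $\mathcal R(A^{1/2}R_i^T)$. In general, $O\preceq X_i\preceq I$.

Unless called univariate, a polynomial has real coefficients and noncommuting variables $x_1,\dots,x_p$. For polynomials $f$ and $g$ we write $F(t)=f(t,\dots,t)$ and $G(t)=g(t,\dots,t)$. Reversing every word of $f$ gives $f^*$, and $f$ is *symmetric* if $f=f^*$. An *average* is a linear form $a=\sum_i w_ix_i$ with $w_i\ge0$ and $\sum_i w_i=1$.

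A *method* is a polynomial $f$ with $f(0)=1$. Since $I-f(T_1,\dots,T_p)$ has the form $BA$, it defines the iteration $v\leftarrow v+B(b-Av)$. Thus $1-a$ is a weighted additive method, and $(1-x_p)\cdots(1-x_1)$ is the multiplicative method. If one step calls the $i$th solver $m$ times, then $f$ has degree at most $m$ in $x_i$.

The iteration matrix $f(T)$ is the identity on $\mathcal N(A)$, and $A^{1/2}f(T)=f(X)A^{1/2}$. We define

$$\gamma_f=\rho(f(X)). \tag{2.2}$$

If $\gamma_f<1$, the iteration converges to a solution, and $\gamma_f$ is the convergence factor of [8]. The contraction factor in the energy seminorm is the spectral norm $\|f(X)\|$.

**DEFINITION 2.1.** *A method $f$ is* monotone *if $\gamma_f<1$ for some problem and some local solvers and if, for every problem, $\gamma_f$ does not increase when the $\tilde A_i$ are replaced by $\bar A_i$ with $\tilde A_i\succeq\bar A_i\succeq A_i$. It is* energy monotone *if the same holds with $\|f(X)\|$ in place of $\gamma_f$.*

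Inequalities and operations on $p$-tuples are understood componentwise. Let $\mathbf I=(I,\dots,I)$, and let $\mathcal C_n$ be the set of tuples $X$ of complex Hermitian $n\times n$ matrices with $O\preceq X\preceq\mathbf I$.

**LEMMA 2.2.** *A method $f$ is monotone if and only if $|F(1)|<1$ and, for all $n$,*

$$\rho(f(X'))\le\rho(f(X))\quad\text{whenever } X,X'\in\mathcal C_n,\ X\preceq X'. \tag{2.3}$$

*It is energy monotone if and only if $f^*f$ is monotone.*

*Proof.* Better solvers give larger $X_i$, so (2.3) implies the comparison in Definition 2.1.

Conversely, assume that comparison. Let $e\in\mathbb R^{n+1}$ be the vector of ones, and write $A=I-ee^T/(n+1)=U^TU$ with $UU^T=I_n$. Let each $S_i$ omit one index, not the same one for all $i$. Then $U_i=UR_i^T$ is nonsingular and $A_i=U_i^TU_i$. Given real symmetric $X_i$ with $O\prec X_i\preceq I$, the solvers $\tilde A_i=U_i^TX_i^{-1}U_i\succeq A_i$ produce these $X_i$ in (2.1), in the basis formed by the rows of $U$. This proves (2.3) for real positive definite tuples, and by continuity for all real tuples. The complex case follows from the usual representation by real matrices of order $2n$, which preserves the semidefinite order and the spectral radius.

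Under (2.3), the least value of $\gamma_f$ is $|F(1)|$, attained at $X=\mathbf I$. The last assertion follows from $\|f(X)\|^2=\rho((f^*f)(X))$. ∎

## 3. Stable polynomials and auxiliary results

Write $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/(2\mathrm i)$. Let $\mathbb H_n$ be the set of tuples of complex $n\times n$ matrices with $\operatorname{Im}Z\succ O$. It is open, convex, and invariant under transposition.

A polynomial $h$ is *stable* if $h(Z)$ is nonsingular for all $Z\in\mathbb H_n$ and all $n$ [13]. By taking direct sums, it suffices to check this for large $n$. By conjugation, $h(Z)$ is then also nonsingular on $-\mathbb H_n$.

A nonconstant polynomial is *irreducible* if it is not a product of two nonconstant polynomials with complex coefficients. It is *composite* if it equals $\phi(g)$ for a polynomial $g$ and a real univariate $\phi$ of degree at least two.

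**THEOREM 3.1.** *Let $h$ be a nonconstant polynomial.*

(a) [14, Theorem A] *If $h$ is not composite, then $h-\mu$ is irreducible for all but finitely many $\mu$.*

(b) [14, Lemma 2.4], [6, Theorem A] *For all large $n$, $\det h(Z)$ is a nonconstant function on $(\mathbb C^{n\times n})^p$. If $h$ is irreducible and $h(0)\ne0$, the zero set of this function is an irreducible hypersurface for all large $n$.*

(c) [13, Theorem C] *If $h$ is symmetric, irreducible, and stable, then it has degree one.*

We also use three classical theorems.

- *Loewner* [3, Ch. V]. A function which is operator monotone on an open interval extends analytically to the upper half-plane, with nonnegative imaginary part there.
- *Rellich* (see [1]). If a monic univariate polynomial depends analytically on a parameter in a real interval and always has only real roots, then its roots can be labeled as analytic functions of the parameter.
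- *Hurwitz.* A locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero.

**LEMMA 3.2.** *If $h$ is stable of degree $d\ge1$, then its homogeneous part of degree $d$ is $c\,a_1\cdots a_d$, where $c\ne0$ and the $a_j$ are averages.*

*Proof.* This homogeneous part is the limit of $R^{-d}h(Rx)$ as $R\to\infty$, so it is stable by Hurwitz's theorem and Theorem 3.1(b). We may thus assume that $h$ is homogeneous. Then $h(Z)$ is also nonsingular whenever $\operatorname{Re}Z\succ O$.

Write $h=\sum_ix_ih_i$. It suffices to show that the nonzero $h_i$ are positive multiples of one another. Indeed, then $h=a_1h'$ with $h'$ homogeneous and stable, and induction applies. Suppose instead that $h_1$ and $h_2$, say, are nonzero and are not positive multiples of each other.

Let $\mathcal F$ be the space of polynomials of degree less than $d$, with the words as an orthonormal basis. Let $\mathcal F'$ be the span of the words of length $d-1$. The vector $\eta=h_1/\|h_1\|-h_2/\|h_2\|$ satisfies $\eta^Th_1>0>\eta^Th_2$. Hence, for large $M$, the vectors
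$$\eta_1=M\eta-\sum_{i\ge3}h_i,\qquad \eta_2=-M\eta$$
satisfy $\eta_i^Th_i>0$. There are then positive definite $B_1,B_2$ on $\mathcal F'$ with $B_ih_i=\eta_i$. With $B_i=I$ on $\mathcal F'$ for $i\ge3$, we have $\sum_iB_ih_i=0$. Extend each $B_i$ by zero to $\mathcal F$.

Let $L_i$ be left multiplication by $x_i$ on $(\mathcal F')^\perp$, and zero on $\mathcal F'$. Let $\omega$ be the empty word, and put
$$Z_i^0=2I+L_i,\qquad w=h(Z^0)\omega,\qquad Z_i=Z_i^0+KB_i-\delta_{i1}\frac{wh_1^T}{\|h_1\|^2}.$$
The matrices $Z_i$ and $Z_i^0$ agree on $(\mathcal F')^\perp$, where $v^TZ_iv\ge\|v\|^2$. Thus $\operatorname{Re}Z\succ O$ for large $K$. Moreover $h_i(Z)\omega=h_i(Z^0)\omega$, and the component of this vector in $\mathcal F'$ is $h_i$. Therefore
$$h(Z)\omega=w+K\sum_iB_ih_i-w=0,$$
a contradiction. ∎

## 4. A general comparison theorem

We first describe the polynomials which turn out to give all monotone methods.

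**DEFINITION 4.1.** *A polynomial $g$ is* basic *if $G$ decreases from $1$ to $0$ on $[0,1]$ and $g-\mu$ is stable for every $\mu\in(0,1)$. An* accelerator *is a real univariate polynomial $\phi$ which is nonnegative and strictly increasing on $[0,1]$, with $\phi(1)=1$.*

Let $g$ be basic of degree $d$, let $\mu\in(0,1)$, and let $X$ be any Hermitian tuple of order $n$, not necessarily in $\mathcal C_n$. By Lemma 3.2,

$$z\mapsto\det\big(g(X+z\mathbf I)-\mu I\big) \tag{4.1}$$

has degree $nd$, with leading coefficient independent of $X$ and $\mu$. By stability, its roots are real. Let $N_\mu(X)$ be the number of negative roots, counted with multiplicity.

In particular, $G-\mu$ has only real roots. They are simple, since a multiple root would produce nonreal roots for some nearby value of $\mu$. Exactly one of them lies in $[0,1]$. None is zero, so the number $k$ of negative roots does not depend on $\mu$. Note that $N_\mu(y\mathbf I)$ is $n$ times the number of roots of $G-\mu$ less than $y$.

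**LEMMA 4.2.** *Let $g$ be basic and $0<\mu<1$.*

(a) *If $X\preceq X'$ are Hermitian tuples, then $N_\mu(X)\le N_\mu(X')$.*

(b) *If $O\prec X\prec\mathbf I$, then all eigenvalues of $g(X)$ lie in $(0,1)$, and exactly $N_\mu(X)-nk$ of them are less than $\mu$.*

*Proof.* (a) The argument is the usual one for hyperbolic polynomials; cf. [5]. Let $V=X'-X$, and let $\zeta_j(\tau)$ be the roots of (4.1) at $X+\tau V$, labeled analytically for real $\tau$. Suppose $\zeta_j'(\tau_0)>0$. For $\tau=\tau_0+\mathrm i\epsilon$ with small $\epsilon>0$, the tuple $X+\tau V+\zeta_j(\tau)\mathbf I$ lies in $\mathbb H_n$ and makes $g-\mu$ singular. This is impossible, so every $\zeta_j$ is nonincreasing.

(b) Choose $\delta>0$ with $\delta\mathbf I\preceq X\preceq(1-\delta)\mathbf I$. By (a), $N_\mu(X)=nk$ for $\mu<G(1-\delta)$, and $N_\mu(X)=n(k+1)$ for $\mu>G(\delta)$. Now label the roots of (4.1) as analytic functions of $\mu\in(0,1)$. Their product is a nonzero multiple of $\det(g(X)-\mu I)$, so together they have at most $n$ zeros, counted with multiplicity. On the other hand, at least $n$ of them pass from positive to negative values as $\mu$ increases. These sign changes therefore account for all the zeros, and for all the eigenvalues of $g(X)$. Each of them increases $N_\mu(X)$ by one. ∎

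**THEOREM 4.3.** *Let $f=\phi(g)$, with $g$ basic and $\phi$ an accelerator. For $X\in\mathcal C_n$, the eigenvalues of $f(X)$ lie in $[0,1]$. If $X\preceq X'$ in $\mathcal C_n$, the ordered eigenvalues satisfy*
$$\lambda_j(f(X'))\le\lambda_j(f(X)),\qquad j=1,\dots,n.$$
*In particular, $f$ is monotone.*

*Proof.* For $f=g$ the assertions on eigenvalues follow from Lemma 4.2 in the interior of $\mathcal C_n$, and by continuity on all of $\mathcal C_n$. Applying $\phi$ preserves them. Since $F(1)=\phi(0)\in[0,1)$, Lemma 2.2 applies. ∎

The other changes considered in [8] also move $X$ in the semidefinite order, so Theorem 4.3 covers them. With exact solvers, enlarging $S_i$ enlarges the projection $X_i$. Replacing $X_i$ by an average of the projections of its subblocks decreases it. If one variable is reserved for a coarse grid correction, switching that correction on raises the variable from $O$ to a projection.

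## 5. Characterization of monotone methods

We now show that there are no other monotone methods. The idea is to couple a scalar problem weakly to a faster one and to apply Loewner's theorem to the perturbation of the dominant eigenvalue.

**THEOREM 5.1.** *A method $f$ is monotone if and only if $f=\phi(g)$, where $g$ is basic and $\phi$ is an accelerator. One can choose $g$ not composite.*

*Proof.* Sufficiency is Theorem 4.3. Let $f$ be monotone.

(1) *Decomposition.* By Lemma 2.2, $|F|$ is nonincreasing on $[0,1]$ and $F$ is nonconstant. Since $F(0)=1$, the polynomial $F$ is strictly decreasing on $[0,1]$ and positive on $[0,1)$.

Write $f=\phi(g)$ with $g$ of least degree, so that $g$ is not composite. As $F=\phi\circ G$ is injective on $[0,1]$, so is $G$. After an affine change of $g$, we have $G(0)=1$ and $G(1)=0$. Then $G$ is decreasing and $\phi$ is an accelerator.

Fix $t\in(0,1)$, put $\mu=G(t)$ and $\lambda=F(t)>0$, and assume that $F'(t)\ne0$ and that $g-\mu$ is irreducible. By Theorem 3.1(a), this excludes only finitely many $t$. It suffices to prove that $g-\mu$ is stable for such $t$. The remaining values of $\mu\in(0,1)$ then follow from Hurwitz's theorem, because $g(0)\neq\mu$.

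(2) *Perturbation.* For a Hermitian tuple $Y$ with $t\mathbf I\prec Y\prec\mathbf I$ and a vector $u$, let
$$X_i(\epsilon)=\begin{bmatrix}t&\epsilon u^*\\ \epsilon u&Y_i\end{bmatrix},\qquad i=1,\dots,p.$$
For small real $\epsilon$ we have $O\preceq X(\epsilon)\preceq\mathbf I$. Expanding each word gives polynomials $q_0,q_1,q_2$, depending only on $f$ and $t$, such that
$$f(X(\epsilon))=\begin{bmatrix}\lambda+\epsilon^2u^*q_0(Y)u+O(\epsilon^4)&\epsilon u^*q_1(Y)+O(\epsilon^3)\\ \epsilon q_2(Y)u+O(\epsilon^3)&f(Y)+O(\epsilon^2)\end{bmatrix}.$$
Since $Y\succeq t'\mathbf I$ for some $t'>t$, (2.3) gives $\rho(f(Y))\le F(t')<\lambda$. Thus $\lambda$ is a simple and strictly dominant eigenvalue at $\epsilon=0$. Taking a Schur complement, we obtain
$$\rho(f(X(\epsilon)))=\lambda+\epsilon^2\operatorname{Re}\,u^*\Phi(Y)u+o(\epsilon^2),$$
where
$$\Phi(Y)=q_0(Y)+q_1(Y)\big(\lambda I-f(Y)\big)^{-1}q_2(Y).$$
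Increasing $Y$ increases $X(\epsilon)$. Hence (2.3) implies, for tuples of every order,

$$\operatorname{Re}\Phi(Y')\preceq\operatorname{Re}\Phi(Y)\quad\text{if }\ t\mathbf I\prec Y\preceq Y'\prec\mathbf I. \tag{5.1}$$

At $Y=y\mathbf I$ all the $X_i(\epsilon)$ coincide, so $q_1$ and $q_2$ both reduce to the divided difference $(F(y)-F(t))/(y-t)$. Consequently

$$\Phi(y\mathbf I)=\Big(q_0(y,\dots,y)-\frac{F(y)-F(t)}{(y-t)^2}\Big)I, \tag{5.2}$$

which is unbounded as $y\downarrow t$, since $F'(t)\ne0$.

(3) *Continuation.* Fix $n$. For $Y\in(\mathbb C^{n\times n})^p$, define
$$\Psi(Y)=\Phi(Y)_{11}+\Phi(Y^T)_{11},\qquad \Delta(Y)=\det\big(f(Y)-\lambda I\big)\det\big(f(Y^T)-\lambda I\big).$$
By Cramer's rule, $\Delta\Psi$ is a polynomial in the entries of $Y$. For Hermitian $Y$ we have $Y^T=\bar Y$, and so $\Psi(Y)=2\operatorname{Re}\Phi(Y)_{11}$. We claim that

$$\operatorname{Im}\Psi(Z)\le0\quad\text{if } Z\in\mathbb H_n,\ \Delta(Z)\ne0. \tag{5.3}$$

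Choose $y_0\in(t,1)$ and write $Z=y_0\mathbf I+B+\mathrm iC$, with $B$ Hermitian and $C\succ O$. For large $K$, the tuples
$$V=\frac{1+K^2}{2K}\Big(C-\frac BK\Big),\qquad W=\frac{1+K^2}{2K}\Big(C+\frac BK\Big)$$
are positive definite. The curve
$$Y(z)=y_0\mathbf I+\frac z{1-z}V+\frac z{1+z}W$$
satisfies $Y(0)=y_0\mathbf I$ and $Y(\mathrm iK)=Z$. The function $r(z)=\Psi(Y(z))$ is rational, and it is real for real $z$ near zero.

For a Hermitian matrix $H$ of small norm and any order, put
$$Y(H)=y_0\mathbf I+V\otimes H(I-H)^{-1}+W\otimes H(I+H)^{-1}.$$
This tuple is nondecreasing in $H$ and lies strictly between $t\mathbf I$ and $\mathbf I$. Diagonalizing $H$ shows that $r(H)$ is the $(1,1)$ block of $2\operatorname{Re}\Phi(Y(H))$. By (5.1), $-r$ is operator monotone on an interval around zero. Loewner's theorem gives $\operatorname{Im}r(\mathrm iK)\le0$, which is (5.3).

(4) *Poles.* Write $\Psi=P/Q$ with coprime polynomials in the entries of $Y$, so that $Q$ divides $\Delta$. Suppose that $Q$ has a zero in $\mathbb H_n$. The common zeros of $P$ and $Q$ have codimension at least two, so $Q$ has a zero in $\mathbb H_n$ at which $P\ne0$. Near it, $Q/P$ is an open map. Hence $\operatorname{Im}\Psi>0$ on a nonempty open subset of $\mathbb H_n$, contrary to (5.3). Thus $Q$ has no zeros in $\mathbb H_n$.

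By (5.2), some irreducible factor $Q_1$ of $Q$ vanishes at $t\mathbf I$. Write $\phi(y)-\lambda=(y-\mu)\phi_1(y)$, where $\phi_1(\mu)=\phi'(\mu)\ne0$. With $D(Y)=\det(g(Y)-\mu I)$, we have
$$\Delta(Y)=D(Y)\,D(Y^T)\,\det\phi_1(g(Y))\,\det\phi_1(g(Y^T)).$$
The last two factors do not vanish at $t\mathbf I$, so $Q_1$ divides $D(Y)$ or $D(Y^T)$. For large $n$, Theorem 3.1(b) shows that $Q_1$ has the same zero set as the factor it divides. This set misses $\mathbb H_n$, which is invariant under transposition. In either case $D$ has no zeros in $\mathbb H_n$, and $g-\mu$ is stable. ∎

## 6. Symmetric, two-stage, and sequential methods

In two cases of practical interest the characterization becomes explicit. The first includes the symmetric methods, which are the ones used with conjugate gradients.

**THEOREM 6.1.** *For a method $f$, the following are equivalent:*

(a) *$f$ is energy monotone;*

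(b) *$f$ is symmetric and monotone;*

(c) *$f=\phi(1-a)$ for an average $a$ and an accelerator $\phi$.*

*Proof.* The polynomial $1-a$ is basic, so (c) implies (b). Clearly (b) implies (a).

Assume (a). By Lemma 2.2 and Theorem 5.1, $f^*f=\psi(g)$ with $g$ basic and not composite. Reversing words gives $\psi(g)=\psi(g^*)$. Choose $t\in(0,1)$ with $\psi'(G(t))\ne0$. By the inverse function theorem, $\psi$ is injective on the matrices near $G(t)I$. Thus $g$ and $g^*$ agree near $t\mathbf I$ in every order, and $g=g^*$.

By Theorem 3.1(a) and (c), $g$ has degree one. Lemma 3.2 and the values $G(0)=1$, $G(1)=0$ give $g=1-a$. Make a real linear change of variables in which $a$ is the first variable. The degree of $f^*f$ in any other variable is zero, and it is twice that of $f$. Hence $f=F(a)$. Finally, $F^2$ is strictly decreasing on $[0,1]$ and $F(0)=1$, so $\phi(y)=F(1-y)$ is an accelerator. ∎

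**THEOREM 6.2.** *A method $f$ of degree at most one in each variable is monotone if and only if either $f=1-\alpha a$, with $a$ an average and $0<\alpha\le1$, or*

$$f=1-\alpha a_1-\beta a_2+\kappa a_1a_2, \tag{6.1}$$

*where $a_1,a_2$ are averages of disjoint sets of variables and*
$$\kappa\ne0,\qquad \alpha,\beta\ge\max(\kappa,0),\qquad 0<\alpha+\beta-\kappa\le1.$$

*Proof.* Let $f$ be monotone. The accelerator in Theorem 5.1 has degree one. By Lemma 3.2, the leading part of $f$ is $\kappa a_1\cdots a_d$, and the averages involve disjoint sets of variables. By Theorem 4.3, the traces of $f(X)$ and $f(X)^2$ are real on $\mathcal C_n$. They are then real for all Hermitian $X$, and so are their homogeneous parts.

Linearly independent real linear forms can be assigned arbitrary Hermitian values, and the product of the three Pauli matrices has trace $2\mathrm i$. If $d\ge3$, we assign these matrices to $a_1,a_2,a_3$ and $I$ to the other averages, and obtain a contradiction.

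If $d=2$, write $f=1+\ell+\kappa a_1a_2$ with $\ell$ linear. The cubic part of $\operatorname{tr}f^2$ is $2\kappa\operatorname{tr}(a_1a_2\ell)$. The same argument shows that $\ell$ is a combination of $a_1$ and $a_2$. The restrictions on the coefficients hold because, for scalar arguments in $[0,1]$, $f$ is nonincreasing in each variable and $0\le F(1)<1$. This also settles $d=1$.

Conversely, the linear case is contained in Theorem 6.1. Write (6.1) as
$$f=f_0+\kappa(a_1-\beta/\kappa)(a_2-\alpha/\kappa),\qquad f_0=1-\alpha\beta/\kappa.$$
The restrictions imply that $F$ decreases on $[0,1]$ and that $(\lambda-f_0)/\kappa>0$ for $F(1)<\lambda<1$. A product $Z_1Z_2$ of matrices with positive definite imaginary parts has no eigenvalue $c>0$, because $Z_2-cZ_1^{-1}$ has positive definite imaginary part. Thus $f-\lambda$ is stable for these $\lambda$. Hence $(f-F(1))/(1-F(1))$ is basic, and Theorem 4.3 applies. ∎

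In particular, for $p\ge3$ no nonzero relaxation parameters make $\prod_i(1-\omega_ix_i)$ monotone, and neither does averaging the sweep over all orderings. The hybrid II method in [8, section 9] has the form (6.1) when its damping parameter is at most the reciprocal of the number of subdomains, so it satisfies all the comparisons of section 4.

*Remark 6.3.* These failures are not caused by the large overlap used in Lemma 2.2. Take $A=I$, and let each $S_i$ consist of a common core and a private part of arbitrary size, with $\tilde A_i=Y_i^{-1}\oplus I$. Then $\gamma_f=\max\{\rho(f(Y)),\gamma_0\}$, where $\gamma_0=\max_i|f(e_i)|$ and the $e_i$ are the unit vectors of $\mathbb R^p$. Suppose $\gamma_0<1$ and $F'(0)<0$. For small $\epsilon>0$, the first term dominates whenever $O\prec Y\preceq\epsilon\mathbf I$. The comparison property on these problems alone therefore makes $f(\epsilon x)$ monotone.

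If two solves per subdomain are allowed, there are monotone methods with arbitrarily many sequential stages. Let $d=2p-2$ and $\tau=4\sin^2(\pi/(2d))$. Let $\iota(j)$ be the even $d$-periodic sequence with $\iota(j)=j+1$ for $0\le j\le p-1$. Define

$$u_0=1,\qquad u_1=1-\tfrac\tau2x_1,\qquad u_{j+1}=(2-\tau x_{\iota(j)})u_j-u_{j-1},\qquad g=\tfrac12(1+u_d). \tag{6.2}$$

This is a sweep with momentum through the subdomains $1,2,\dots,p,\dots,2$. For $p=2$ it is the classical alternating method $(1-x_2)(1-x_1)$. The construction is suggested by Krein's theory of stability zones for periodic systems; see [15].

**PROPOSITION 6.4.** *The polynomial $g$ in (6.2) is basic, and hence monotone.*

*Proof.* If all variables equal $t\in[0,1]$, then $u_j=\cos j\omega$ with $\cos\omega=1-\tau t/2$. As $t$ goes from $0$ to $1$, $\omega$ goes from $0$ to $\pi/d$, so $G$ decreases from $1$ to $0$.

Let $Z\in\mathbb H_n$ and $g(Z)v=\mu v$, where $2\mu-1=\cos\vartheta$ with $\vartheta$ real. The vectors $v_j=u_{|j|}(Z)v$ form an even solution of

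$$2y_j-y_{j+1}-y_{j-1}=\tau Z_{\iota(j)}y_j,\qquad j\in\mathbb Z. \tag{6.3}$$

Any solution with $y_{j+d}=e^{\pm\mathrm i\vartheta}y_j$ is zero. Indeed, after multiplying (6.3) by $y_j^*$ and summing over a period, the left side is real, while the right side has positive imaginary part unless $y=0$.

Now $v_{j+d}+v_{j-d}-2\cos\vartheta\,v_j$ is an even solution which vanishes at $j=0$, and hence everywhere. It follows that $y_j=v_{j+d}-e^{-\mathrm i\vartheta}v_j$ satisfies $y_{j+d}=e^{\mathrm i\vartheta}y_j$, so $y=0$. Then $v_{j+d}=e^{-\mathrm i\vartheta}v_j$, and so $v=0$. ∎

## 7. A sharp limit on the rate of convergence

For a given problem and given local solvers, let
$$s=\max_a\lambda_{\min}(a(X)),$$
where the maximum is over all averages. Thus $1-s$ is the convergence factor of the best weighted additive method for that problem. We bound every monotone method in terms of $s$, beginning with a scalar inequality.

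**LEMMA 7.1.** *Let $g$ be basic and $0<\mu<1$. Let $z_1$ be the root of $G-\mu$ in $(0,1)$, and $z_2$ its least root greater than $1$. Put*
$$\chi=\frac{z_1(z_2-1)}{z_2-z_1},$$
*with $z_2=\infty$ and $\chi=z_1$ if there is no such root. If $\chi<1/2$, then $\mu\ge(1-2\chi)^2$.*

*Proof.* For each root $z_j$ of $G-\mu$, put $\kappa_j=1/(1-z_j)$. Let $\alpha=\kappa_1>1$ and $\beta=-\kappa_2\ge0$, with $\beta=0$ if $z_2=\infty$. Then $\chi=(\alpha-1)/(\alpha+\beta)$, and $\chi<1/2$ means that $\alpha-\beta<2$.

All the other $\kappa_j$ are real and less than $1$, and $\sum_j\kappa_j=-G'(1)/\mu\ge0$. Comparing the values of $G-\mu$ at $0$ and $1$, we obtain
$$\frac{1-\mu}\mu=(\alpha-1)(1+\beta)\prod_{j\ne1,2}(1-\kappa_j)\le(\alpha-1)(1+\beta)e^{\alpha-\beta}\le\frac{4(\alpha-1)(1+\beta)}{(2-\alpha+\beta)^2}.$$
Both inequalities use $1-y\le e^{-y}$. Adding one gives
$$\frac1\mu\le\frac{(\alpha+\beta)^2}{(2-\alpha+\beta)^2}=\frac1{(1-2\chi)^2}.\qquad∎$$

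Let $c_m=\lfloor(m+1)^2/4\rfloor$. An inequality of Lukács [7] states that a univariate polynomial $\psi\ge0$ on $[0,1]$ of degree less than $m$ satisfies

$$\psi(1)\le c_m\int_0^1\psi, \tag{7.1}$$

with equality for some $\psi\ne0$. (The number $1/c_m$ is the endpoint weight of the Radau or Lobatto rule which is exact in degree $m-1$.) Applying (7.1) on $[0,y]$ and on $[y,1]$ and adding gives the same bound for $\psi(y)$, $0\le y\le1$.

**THEOREM 7.2.** *Let $f=\phi(g)$ be a monotone method, written as in Theorem 5.1. Suppose that some variable occurring in $f$ has degree at most $m$. Then, for every problem and all local solvers,*

$$1-\gamma_f\le4c_m\,s. \tag{7.2}$$

*If $s<1/2$, then moreover*

$$\gamma_f\ge\phi\big((1-2s)^2\big), \tag{7.3}$$

*and for $m=1$ this gives $\gamma_f\ge(1-2s)^2$. For every $p\ge2$, equality in (7.3) can occur for each $\phi$ and each $s\in(0,1/2)$. The constant in (7.2) is best possible for every $p\ge2$ and $m\ge1$, even among methods with $m$ solves on each subdomain.*

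*Proof.* For (7.3) it suffices, by Theorem 4.3, to show that $\rho(g(X))\ge(1-2s)^2$. By continuity we may assume $O\prec X\prec\mathbf I$.

By the minimax theorem there is a matrix $E\succeq O$ of trace one with $\operatorname{tr}(EX_i)\le s$ for all $i$. Replace $X$ by $I\otimes X$, which does not change $\rho(g(X))$, and let $n$ be the new order. Stacking the columns of $E^{1/2}$ gives a unit vector $\xi$ with $\xi^*X_i\xi\le s$ for all $i$.

Take $\mu$ with $\rho(g(X))<\mu<1$, and let $z_1,z_2,\chi$ be as in Lemma 7.1. For $1<M<z_2$, put $t=Ms/(M-1+s)$. By convexity, $(M-y)^{-1}\le(M-1+y)/(M(M-1))$ for $y\in[0,1]$. Hence
$$\xi^*(MI-X_i)^{-1}\xi\le\frac{M-1+s}{M(M-1)}=\frac1{M-t}.$$
This is equivalent to
$$X_i\preceq W:=t\,\xi\xi^*+M(I-\xi\xi^*).$$
The polynomial $G-\mu$ has $k+1$ roots below $M$. If it has $k'$ roots below $t$, then Lemma 4.2 gives
$$n(k+1)=N_\mu(X)\le N_\mu(W,\dots,W)=k'+(n-1)(k+1).$$
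Thus $k'\ge k+1$, that is, $z_1<t$. Equivalently, $s>z_1(M-1)/(M-z_1)$. Letting $M\uparrow z_2$, we find $\chi\le s<1/2$, and Lemma 7.1 gives $\mu\ge(1-2s)^2$. Letting $\mu\downarrow\rho(g(X))$ proves (7.3).

The degree of $f$ in any variable is $\deg\phi$ times that of $g$, so $\deg\phi\le m$. If $m=1$, then $\phi(y)\ge y$ on $[0,1]$. In general, Lukács's inequality gives $\phi'\le c_m$ on $[0,1]$. For $s<1/2$ we conclude that
$$1-\gamma_f\le c_m\big(1-(1-2s)^2\big)\le4c_ms.$$
For $s\ge1/2$, (7.2) is trivial.

For sharpness, take $0<c<1$, exact solvers, and
$$A=\begin{bmatrix}1&c\\c&1\end{bmatrix},\qquad S_1=\{1\},\quad S_2=\dots=S_p=\{2\}.$$
The $X_i$ project onto two lines whose angle has cosine $c$. By concavity and symmetry, the best average gives each line weight $1/2$, so $s=(1-c)/2$. Let $g=(1-a)(1-x_1)$, where $a$ is the mean of $x_2,\dots,x_p$. This polynomial is basic by the proof of Theorem 6.2, and $\rho(g(X))=c^2=(1-2s)^2$. Thus equality holds in (7.3). Finally, choose $\phi$ with $\phi(0)=0$, $\phi(1)=1$, and $\phi'$ extremal in (7.1). Then $(1-\gamma_f)/s\to4\phi'(1)=4c_m$ as $c\to1$. ∎

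**COROLLARY 7.3.** *Let $A$ be positive definite and block diagonal, with its $p$ blocks as subdomains and with exact solvers. If $f$ is monotone and $\gamma_f\le1/2$, then $f$ has degree at least $\sqrt{p/2}-1$ in every variable. The order $\sqrt p$ is attained.*

*Proof.* The $X_i$ are mutually orthogonal projections with sum $I$, so $s=1/p$. Every variable occurs in $f$, since otherwise $\gamma_f\ge1$. The lower bound now follows from (7.2) and $4c_m\le(m+1)^2$.

For the last assertion, take $m=\lceil\sqrt{p/2}\,\rceil$ and the extremal $\phi$ above. Markov's inequality gives $|\phi''|\le2m^2c_m$ on $[0,1]$. Hence
$$\phi(1-1/p)\le\phi\big(1-1/(2m^2)\big)\le1-c_m/(4m^2)\le15/16.$$
If $a$ is the mean of all the variables, the monotone method $\phi(1-a)^{11}$ has $\gamma_f<1/2$ and needs at most $11m$ solves per subdomain. ∎

On this problem, multiplicative Schwarz has $\gamma=0$ with one solve per subdomain. The loss caused by the damping $1/p$ in the comparison theorems of [8] can therefore be reduced by polynomial acceleration, but no fixed polynomial method removes it while keeping the comparison property.

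## REFERENCES

[1] D. Alekseevsky, A. Kriegl, M. Losik, and P. W. Michor, *Choosing roots of polynomials smoothly*, Israel J. Math., 105 (1998), pp. 203–233.

[2] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

[3] R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York, 1997.

[4] F. Garbe and F. Wei, *A characterization for spectral and trace positivity of matrix words*, preprint, arXiv:2605.02314, 2026.

[5] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959), pp. 957–965.

[6] J. W. Helton, I. Klep, and J. Volčič, *Geometry of free loci and factorization of noncommutative polynomials*, Adv. Math., 331 (2018), pp. 589–626; arXiv:1708.05378.

[7] F. Lukács, *Verschärfung des ersten Mittelwertsatzes der Integralrechnung für rationale Polynome*, Math. Z., 2 (1918), pp. 295–305.

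[8] R. Nabben and D. B. Szyld, *Schwarz iterations for symmetric positive semidefinite problems*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 98–116.

[9] J. E. Pascoe and R. Tully-Doyle, *Free Pick functions: Representations, asymptotic behavior and matrix monotonicity in several noncommuting variables*, J. Funct. Anal., 273 (2017), pp. 283–328.

[10] M. Schnitker, *Eine algebraische Konvergenztheorie der Schwarz-Verfahren für symmetrisch positiv definite Matrizen*, Examensarbeit, Universität Bielefeld, 2002.

[11] B. F. Smith, P. E. Bjørstad, and W. D. Gropp, *Domain Decomposition: Parallel Multilevel Methods for Elliptic Partial Differential Equations*, Cambridge University Press, Cambridge, UK, 1996.

[12] A. Toselli and O. Widlund, *Domain Decomposition Methods—Algorithms and Theory*, Springer-Verlag, Berlin, 2005.

[13] J. Volčič, *Stable noncommutative polynomials and their determinantal representations*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 152–171; arXiv:1807.05645.

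[14] J. Volčič, *Free Bertini's theorem and applications*, Proc. Amer. Math. Soc., 148 (2020), pp. 3661–3671; arXiv:1908.08948.

[15] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*, Wiley, New York, 1975.
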